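# Query Complexity of Optimization One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative-free algorithm of Jamieson, Nowak and Recht only compares points that differ in one coordinate. This paper shows how far any procedure of that kind can be improved. Their error bound of $n(n/T)^{1/(2(\kappa-1))}$ after $T$ noisy comparisons, a factor $n$ above their lower bound, is optimal among such procedures up to logarithms. Both of their assumptions are also needed. Without smoothness or without strong convexity the rate is at best $T^{-1/(3(\kappa-1))}$, and with neither it is at best $T^{-1/(4(\kappa-1))}$. We attain these rates in the plane. In every dimension, we give a polynomial-time algorithm that minimizes nonsmooth convex functions from single-coordinate comparisons. If differences below $\Delta$ cannot be resolved, its error is of order $n\sqrt\Delta$, which is optimal up to a constant factor.

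## 1 Introduction

When a system is tuned by asking a person which of two settings is better, it is natural to change one parameter per question. Jamieson, Nowak and Recht [1] analyzed such a method, coordinate descent with a noisy line search, for smooth, strongly convex functions. They asked whether its dependence on the dimension can be improved, and whether the two assumptions are necessary for its rate.

We answer both questions for all procedures that change one coordinate per comparison, however they place their queries and process the answers. The dependence on the dimension cannot be improved. Dropping either assumption changes the exponent of $T$ already in two dimensions, where unrestricted comparisons suffer no such loss. The obstruction is a narrow diagonal valley whose slope is almost invisible along the axes.

One might expect such a valley to make nonsmooth optimization impossible, since coordinate descent can stall anywhere on its floor. We show that it does not. A random walk that jumps between nearly equivalent points of a line, and descends very slowly, minimizes every Lipschitz convex function. The precision it requires matches the lower bound.

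## 2 Problem formulation and background

Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be convex with a global minimizer $x^*$ in $\mathcal B=[-\frac12,\frac12]^n$. We call $f$ *smooth* if $\nabla f$ is $L$-Lipschitz, *Lipschitz* if its subgradients on $\mathcal B$ satisfy $\|g\|_\infty\le G$, and *strongly convex* if $f-\frac\tau2\|x\|^2$ is convex. When two conditions are combined, we assume $L\ge6\tau$ or $G\ge2\tau$. Each of our four classes has an *aspect ratio* $A(\epsilon)$, which measures how elongated an $\epsilon$-sublevel set can be.

| Class | $A(\epsilon)$ |
|---|---|
| smooth, strongly convex | $\sqrt{L/\tau}$ |
| smooth | $\sqrt{L/\epsilon}$ |
| Lipschitz, strongly convex | $G/\sqrt{\tau\epsilon}$ |
| Lipschitz | $G/\epsilon$ |

A query is a pair $(x,y)$, and the answer is a guess of the sign of $f(y)-f(x)$. Given the pair, the answer is drawn from a fixed distribution, independently of the past. Ties may be answered arbitrarily. We use two oracles.

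**Function comparison oracle [1].** The answer is correct with probability at least
$$\tfrac12+\min\{\delta_0,\ \mu|f(y)-f(x)|^{p}\},\qquad p=\kappa-1>0. \tag{1}$$

**Oracle of resolution $\Delta$.** The answer is correct whenever $|f(y)-f(x)|>\Delta$. This is the just-noticeable-difference model studied for sorting in [2].

A *coordinate procedure* is any randomized, adaptive algorithm in which the two points of each query differ in one coordinate. Successive queries need not be related, and the output $\hat x$ is arbitrary. The procedure *reaches error $\epsilon$* if $f(\hat x)-f(x^*)\le\epsilon$ with probability at least $0.9$, for every function in the class and every valid oracle. Our lower bounds allow queries anywhere in $\mathbb R^n$. Our algorithms stay in $\mathcal B$ and know the class and oracle parameters.

The closest earlier results concern smooth, strongly convex functions. For these, [1] proves an error lower bound of order $(n/T)^{1/(2p)}$ and gives a coordinate procedure with error $\widetilde O(n(n/T)^{1/(2p)})$. Shamir [3] proved the sharp lower bound $n/\sqrt T$ for noisy evaluations, which carries over to comparisons with $p=1$. Lobanov, Gasnikov and Krasnov [4] study coordinate line searches for smooth functions under bounded comparison errors. Other work on comparison-based optimization [5–9] allows arbitrary pairs, and [10] finds the tolerable error for inexact function values.

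## 3 Main results

Throughout, $\epsilon$ is sufficiently small in terms of the class and oracle parameters. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides polylogarithmic factors, whose powers and constants may depend on $\kappa$.

### 3.1 Query complexity of the function comparison oracle

**Theorem 1.** *There is $c>0$, depending only on $\kappa$, with the following property. In each of the four classes, if a coordinate procedure makes*
$$T\le c\,\frac n{\mu^2}\left(\frac{n\,A(\epsilon/n)}{\epsilon}\right)^{2p}$$
*queries, then for some function and some oracle satisfying (1) its error exceeds $\epsilon$ with probability at least $1/7$.*

Solving for $\epsilon$ gives these lower bounds on the expected error, up to constant factors.

| Class | Error after $T$ queries |
|---|---|
| smooth, strongly convex | $n\sqrt{L/\tau}\,\big(n/(\mu^2T)\big)^{1/(2p)}$ |
| smooth | $nL^{1/3}\big(n/(\mu^2T)\big)^{1/(3p)}$ |
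| Lipschitz, strongly convex | $n(G^2/\tau)^{1/3}\big(n/(\mu^2T)\big)^{1/(3p)}$ |
| Lipschitz | $n\sqrt G\,\big(n/(\mu^2T)\big)^{1/(4p)}$ |

For fixed class parameters, the first row matches the upper bound of [1, Theorem 2] in both $n$ and $T$. All four rows are sharp in the plane.

**Theorem 2.** *In each class, for $n=2$, the number of queries needed by coordinate procedures to reach error $\epsilon$ is*
$$\widetilde\Theta\big(\mu^{-2}(A(\epsilon)/\epsilon)^{2p}\big).$$
*For every $n$, it is $\widetilde O\big(n^3A(\epsilon)^2\,\mu^{-2}(n^2A(\epsilon)/\epsilon)^{2p}\big)$.*

### 3.2 The necessary resolution

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) In each class, if $\Delta\ge C\epsilon/(nA(\epsilon/n))$, then no coordinate procedure reaches error $\epsilon$, however many queries it makes.*

*(b) In each class, a coordinate procedure reaches error $\epsilon$ with $\widetilde O(n^3A(\epsilon)^2)$ queries at a resolution $\widetilde\Omega(\epsilon/(n^2A(\epsilon)))$. For $n=2$, it suffices to make $\widetilde O(1)$ queries at resolution $c\epsilon/A(\epsilon)$.*

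*(c) For Lipschitz functions and $0<\Delta\le G/2$, the minimax expected error of coordinate procedures lies between $cn\sqrt{G\Delta}$ and $Cn\sqrt{G\Delta}$. The upper bound uses $O(n(G/\Delta)\log^3(G/\Delta))$ queries.*

Thus in every fixed dimension the necessary resolution is $\widetilde\Theta(\epsilon/A(\epsilon))$. For the class of [1] this is $\epsilon\sqrt{\tau/L}$, whereas the analysis there resolves gaps of order $\epsilon(\tau/L)^2$.

To our knowledge, no coordinate procedure was previously known to converge for nonsmooth convex functions. Coordinate search fails on them [11], and the usual remedy is a dense set of directions [12]. Coordinate hit-and-run [13] moves along the axes, but applying it to a sublevel set requires comparisons with a fixed reference level, which are unavailable here.

## 4 Lower bounds

As in [3], we add up independent low-dimensional problems and apply Assouad's method [14]. The new ingredient is a pair of valleys that slope in opposite directions but order almost every axis-parallel pair in the same way.

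Write $x=(u,v)$ in orthonormal coordinates, with $v$ a scalar. Given a depth $\gamma>0$, a width $w>0$ and a length $r\ge w$, put $z=(s,t)=(u/w,v/r)$. Let $H(a)=a^2/2$ for $0\le a\le1$ and $H(a)=a-\frac12$ for $a\ge1$. Define
$$\phi_\pm(x)=\gamma\left[H(\|s\|)+\frac{\|x\|^2}{2r^2}\mp\frac{\beta(z)}{16}\right],\qquad \beta(z)=t\,(1-\|z\|^2)_+^2 .$$

**Lemma 1.**

1. *Each $\phi_\pm$ is $\gamma/(2r^2)$-strongly convex and has a $3\gamma/w^2$-Lipschitz gradient. On the centered unit cube, $\|\nabla\phi_\pm\|_\infty\le 9\gamma/(8w)+\gamma/(2r^2)$.*
2. *The minimum of $\phi_\pm$ is at most $-\gamma/600$ and is attained in $\{\|x\|\le r\}$. Moreover, $\phi_\pm\ge0$ wherever $\pm v\le0$.*
3. *Suppose $|v-v'|\le K\|u-u'\|$, and let $D_\pm=\phi_\pm(x')-\phi_\pm(x)$. If $D_+D_-\le0$, then $|D_\pm|\le6K\gamma w/r$.*

*Proof.* In the unit ball, write $P=1-\|z\|^2$ and let $\mathbf e$ be the unit vector of the $t$-axis. Then
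$$\nabla\beta=P^2\mathbf e-4tPz,\qquad \nabla^2\beta=-4P(\mathbf ez^\top+z\mathbf e^\top+tI)+8tzz^\top .$$
Hence $|\beta|\le\frac12$, $\|\nabla\beta\|\le2$ and $\|\nabla^2\beta\|\le12\|z\|-4\|z\|^3\le8$. The gradient vanishes on the unit sphere.

In the ball, the first two terms of the bracket have Hessian at least $I$ with respect to $z$. So almost everywhere the Hessian of $\phi_\pm$ lies between $\frac12$ and $\frac32$ times that of the unperturbed function. With respect to $x$, the latter has eigenvalues in $[\gamma/r^2,2\gamma/w^2]$. Together with $|H'|\le1$, this proves claim 1.

For claim 2, evaluate $\phi_\pm$ at $z=(0,\pm\frac1{16})$, and note that a negative value requires $\|z\|<1$ and $\pm t>0$.

For claim 3, put $\lambda=Kw/r$, so that $|t-t'|\le\lambda\|s-s'\|$. Write $D_\pm=\gamma(D_0\mp b/16)$ with $b=\beta(z')-\beta(z)$. The hypothesis means $|D_0|\le|b|/16$, and then $|D_\pm|\le\gamma|b|/8$. It suffices to show $|b|\le48\lambda$.

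We may assume $b\ne0$, $\lambda\le1$ and $\|s\|\le\|s'\|$. One of $z,z'$ is in the unit ball, so $\|s\|\le1$. If $\|s'\|\ge2$, that point is $z$, and $D_0\ge H(2)-\|z\|^2/2\ge1$, a contradiction. Thus $|t-t'|\le3\lambda$ and $|t+t'|\le5$.

Let $Y=H(\|s'\|)-H(\|s\|)\ge0$. The derivative of $\beta$ with respect to $\|s\|$ is at most $4H'(\|s\|)$ in absolute value. Therefore
$$D_0\ge Y-7.5\lambda,\qquad |b|\le4Y+6\lambda .$$
Combined with $D_0\le|b|/16$, these give $Y\le10.5\lambda$ and $|b|\le48\lambda$. ∎

### 4.1 Proof of Theorem 3(a) and the lower bound in 3(c)

Choose $w=\sqrt{3\gamma/L}$ in the smooth classes and $w=4\gamma/G$ in the Lipschitz classes. Choose $r=\sqrt{\gamma/(2\tau)}$ under strong convexity and $r=\frac12$ otherwise. For small $\gamma$ we have $w\le r\le\frac12$, and $r/w$ is a constant multiple of $A(\gamma)$.

Form $m=\lfloor n/2\rfloor$ blocks of two coordinates, with
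$$u_j=(x_{2j-1}-x_{2j})/\sqrt2,\qquad v_j=(x_{2j-1}+x_{2j})/\sqrt2 .$$
For $\omega\in\{\pm1\}^m$, let $f_\omega(x)=\sum_j\phi_{\omega_j}(u_j,v_j)$, adding $\gamma x_n^2/(2r^2)$ if $n$ is odd. By Lemma 1, $f_\omega$ belongs to the required class, and
$$f_\omega(\hat x)-\min f_\omega\ \ge\ \frac\gamma{600}\,\#\{j:\omega_j\hat v_j\le0\}. \tag{2}$$

A query along a coordinate of block $j$ has $|v_j-v_j'|=|u_j-u_j'|$. Its gap is $D_+$ or $D_-$, according to $\omega_j$ alone. Either these two gaps have the same sign, or both are at most
$$\Delta_0=6\gamma w/r$$
in absolute value. Queries along the leftover coordinate do not involve $\omega$, and we answer them correctly.

If $\Delta\ge\Delta_0$, answering with the sign of $D_+$ is valid for every $\omega$. The output is then independent of $\omega$. For uniform $\omega$, the count in (2) has mean at least $m/2$, so it exceeds $m/8$ with probability at least $3/7$. Taking $\gamma=4800\epsilon/m$ proves (a).

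For (c), take $\gamma=\sqrt{G\Delta/48}$. Then $w\le\frac12$ and $\Delta_0=\Delta$, and the expected error is at least $m\gamma/1200$. ∎

### 4.2 Proof of Theorem 1

Keep $\gamma=4800\epsilon/m$, and put $a=\mu\Delta_0^p$, which is at most $\frac14$ for small $\epsilon$. If $D_+D_->0$, let the oracle be correct with probability $\frac12+\delta_0$. Otherwise let it be correct with probability $\frac12+a$, tossing a fair coin at ties. This oracle satisfies (1).

Let $P_\omega$ be the law of the transcript, including the procedure's randomness, and let $\omega^j$ be $\omega$ with its $j$th sign reversed. The reversal affects only queries in block $j$ with $D_+D_-\le0$. For each of these, both Bernoulli parameters lie in $[\frac12-a,\frac12+a]$, so their KL divergence is at most $(2a)^2/(3/16)\le22a^2$. Each query belongs to at most one block, so the chain rule gives
$$\sum_{j=1}^m\mathrm{KL}(P_\omega\|P_{\omega^j})\le22a^2T .$$

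Suppose $T\le m/(44a^2)$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_\omega$ and $P_{\omega^j}$ is at most $\frac12$ on average over $\omega$ and $j$. The count in (2) therefore has mean at least $m/4$, and exceeds $m/8$ with probability at least $1/7$. Finally, $\Delta_0=\Theta(\epsilon/(nA(\epsilon/n)))$. ∎

**Gaussian noise.** The factor $A$ relies on (1) being an inequality, which lets the oracle conceal the sizes of the gaps. For $p=1$ the dimension bound does not need this freedom. If each answer compares two evaluations with $N(0,\sigma^2)$ noise, the divergence per query is at most $(D_+-D_-)^2/(4\sigma^2)\le\gamma^2/(256\sigma^2)$. The same proof gives error $\Omega(\sqrt{n^3\sigma^2/T})$, matching the bound stated in [1] for that model.

**Other restrictions on directions.** Suppose all query directions make an angle at least $\vartheta>0$ with some fixed line. Use a single $n$-dimensional valley along that line, with $K=\cot\vartheta$. The proof with $m=1$ gives the same four exponents of $T$. This covers every fixed finite set of directions. It also covers comparisons that leave even one coordinate unchanged, by taking the main diagonal and $K=\sqrt{n-1}$.

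## 5 Upper bounds

Both algorithms replace the line search by an approximate ranking of the whole line. We work with an oracle of resolution $\Delta$ until Section 5.4, and normalize $f(x^*)=0$ in the analysis.

We use bisection in the following form. Suppose an arrow lies between each two consecutive items of a list, and add inward arrows at both ends. Bisection finds an item toward which both adjacent arrows point, after inspecting logarithmically many arrows. The arrows need not be consistent.

### 5.1 Ranking a line

**Lemma 2.** *Consider $M\ge2$ equally spaced points on a line, where $M$ is a power of two. The oracle's answers define a random ordering $z_1,\dots,z_M$ of them such that each window $W_k=\{z_1,\dots,z_k\}$ consists of consecutive points, and*
$$f(z_k)\ge f(z_j)-2\Delta\qquad\text{for all }j<k. \tag{3}$$
*The rank of a given point, or the point of a given rank, can be found with $O(\log^2M)$ queries. The law of the ordering does not depend on which requests are made.*

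*Proof.* Label the points $1,\dots,M$, and set $W_0=\emptyset$ and $W_M=\{1,\dots,M\}$. Recursively, given $W_{k^-}\subset W_{k^+}$, let $k=(k^-+k^+)/2$. List the windows of size $k$ nested between them, from left to right. Two consecutive candidates differ by exchanging one point for another. Compare these two points, and direct the arrow toward the candidate containing the one reported better. Choose $W_k$ by bisection.

Call a window $\{a,\dots,b\}$ *$\sigma$-stable* if the chord of $f$ from $a-1$ to $b$ has slope at most $\sigma$, and the chord from $a$ to $b+1$ has slope at least $-\sigma$. A condition involving a nonexistent point is void. We claim that $W_k$ is $\Delta/2^{\lfloor\log_2k\rfloor}$-stable.

By symmetry, consider only the first chord. If $W_k$ is not the leftmost candidate, the arrow on its left bounds the slope by $\Delta/k$. Otherwise $W_k$ shares its left end with $W_{k^+}$, or its right end with a nonempty $W_{k^-}$. Chord slopes of a convex function are nondecreasing in each endpoint, so $W_k$ inherits the bound of that window. Since $\lfloor\log_2k^-\rfloor=\lfloor\log_2k\rfloor$ whenever $k^->0$, the claim follows by induction.

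Now let $W_k=\{a,\dots,b\}$ and, say, $z_{k+1}=a-1$. Stability gives $f(b)\le f(a-1)+2\Delta$. By convexity the same bound holds throughout $W_k$, which proves (3).

Each request follows at most two paths in the recursion tree, at $O(\log M)$ queries per node. Answers are independent, so evaluating nodes only when needed, and remembering the results, leaves the law unchanged. ∎

### 5.2 The rank walk

Take a cube of side $R$ containing $x^*$. Divide each axis into $M$ cells of length $h=R/M$, and use the grid of cell midpoints. Start at a uniformly random grid point $X_0$.

At each step, choose a coordinate uniformly at random and draw a fresh ranking of the corresponding grid line through the current point. Let $k$ be the current point's rank. Make one of three equally likely moves:

1. Pair the ranks as $(1,2),(3,4),\dots$, and move to a uniform member of the pair containing $k$.
2. Do the same with the pairs $(2,3),(4,5),\dots$, leaving unpaired ranks fixed.
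3. Move to rank $k-1$ with probability $(k-1)/M$, and otherwise stay.

Let $S=\lceil3nM\ln M\rceil$. Output $\hat x=X_t$ for a uniformly random $t\in\{S,\dots,2S-1\}$.

Consecutive ranks may lie on opposite sides of a valley, so the first two moves can travel far while barely changing $f$. They resemble overrelaxation in Monte Carlo sampling [15]. We control them by their entropy production, an idea familiar from interacting particle systems [16].

To treat smooth and nonsmooth functions together, we measure progress by a transform of $f$.

**Theorem 4.** *Let $F=\Phi\circ f$, where $\Phi$ is nondecreasing and $1$-Lipschitz with $\Phi(0)=0$. Suppose a vector field $g$ on the cube satisfies:*

*(i) $\langle g(x),x-x^*\rangle\ge F(x)/2$;*

*(ii) along each line parallel to the $i$th axis, $F$ is an integral of $g_i$, $|g_i|\le V$, and $g_i$ has total variation at most $2V$.*

*Let $\Delta<VR$, and let $M$ be the least power of two with $M\ge VR/\Delta$. Then the walk makes $O(nM\log^3M)$ queries, and*
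$$\mathbb EF(\hat x)\le600\,n\sqrt{VR\Delta}.$$

For Lipschitz $f$, take $F=f$, $V=G$ and any selection $g$ of subgradients. Each $g_i$ is monotone along the $i$th axis, so (ii) holds. With $R=1$ this gives the upper bound in Theorem 3(c).

The key step relates the progress of move 3 to $\langle g(x),x-x^*\rangle$. Fix a ranked line parallel to the $i$th axis, and identify its points with their $i$th coordinates. Put
$$F_k=F(z_k),\qquad y=x_i^*,\qquad \psi(z)=g_i(z)(z-y).$$
Note that (3) also holds for $F$, and that $Vh\le\Delta$.

**Lemma 3.** *We have $|F_{k+1}-F_k|\le3\Delta$. For nonnegative weights $\rho_1,\dots,\rho_M$ with sum $\pi$ and variation $\mathcal V=\sum_{k<M}|\rho_k-\rho_{k+1}|$,*
$$\sum_k\rho_k\psi(z_k)\le\sum_{k\ge2}\rho_k(k-1)(F_k-F_{k-1})+24M\Delta\mathcal V+12\Delta\pi .$$

*Proof.* Let $\bar F_k=\max_{j\le k}F_j$, so that $\bar F_k-2\Delta\le F_k\le\bar F_k$. The point $z_{k+1}$ is adjacent to $W_k$, so $F_{k+1}\le\bar F_k+\Delta$. Together with (3), this proves the first assertion.

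Let $[a_k,b_k]$ be the union of the cells of $W_k$. Integration by parts gives
$$\int_{a_k}^{b_k}\psi=\int_{a_k}^{b_k}(\bar F_k-F)-(\bar F_k-F(b_k))(b_k-y)-(\bar F_k-F(a_k))(y-a_k). \tag{4}$$
Divide by $h$ and consider each term.

The function $\psi$ has total variation at most $3VR\le3M\Delta$. So the left side is within $3M\Delta$ of $\sum_{j\le k}\psi(z_j)$. The first term on the right is within $3M\Delta$ of $\sum_{j\le k}(F_k-F_j)$.

Until $b_k$ reaches the face of the cube, it separates a point of $W_k$ from a point of higher rank. Hence $|\bar F_k-F(b_k)|\le3\Delta$. This also holds at the first index where $b_k$ reaches the face, because $z_k$ is then the last grid point. From that index on, $(\bar F_k-F(b_k))(b_k-y)$ is nondecreasing, since $b_k$ is fixed and $b_k\ge y$. After division by $h$, this product is therefore within $3M\Delta$ of a nondecreasing sequence starting at zero. The left endpoint is symmetric.

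Thus (4) becomes
$$\sum_{j\le k}\psi(z_j)=\sum_{j\le k}(F_k-F_j)-U_k+\xi_k,$$
where $U_k$ is nondecreasing, $|\xi_k|\le12M\Delta$ and $U_0=\xi_0=0$. Taking differences,
$$\psi(z_k)\le(k-1)(F_k-F_{k-1})+\xi_k-\xi_{k-1},$$
where the first term on the right is zero for $k=1$. Summation by parts bounds $\sum_k\rho_k(\xi_k-\xi_{k-1})$ by $12M\Delta(\mathcal V+\rho_M)$. Finally, $\rho_M\le\pi/M+\mathcal V$. ∎

*Proof of Theorem 4.* By Lemma 2, we may imagine that step $t$ draws a coordinate and the rankings of all lines in that direction, independently of $X_t$. On each such line, let $\rho_k$ be the mass that the law of $X_t$ gives to $z_k$. With the convention $0/0=0$, define
$$\mathcal V_t=\sum_{\text{lines}}\sum_{k<M}|\rho_k-\rho_{k+1}|,\qquad \mathcal D_t=\sum_{\text{lines}}\sum_{k<M}\frac{(\rho_k-\rho_{k+1})^2}{\rho_k+\rho_{k+1}} .$$
By Cauchy–Schwarz, $\mathcal V_t^2\le2\mathcal D_t$.

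*Entropy.* By Pinsker's inequality, averaging two masses $\rho,\rho'$ raises the Shannon entropy by at least $(\rho-\rho')^2/(2(\rho+\rho'))$. So the entropy gains of moves 1 and 2 add up to at least $\mathcal D_t/2$.

The transition matrix of move 3 has column sums at most $1+1/M$. By the log-sum inequality, it lowers the entropy by at most $1/M$. Concavity of entropy now gives
$$\mathrm{Ent}(X_{t+1})\ge\mathrm{Ent}(X_t)+\frac{\mathbb E\mathcal D_t}6-\frac1{3M}.$$
The initial entropy is maximal. Hence, for every horizon $J$,
$$\sum_{t<J}\mathbb E\mathcal D_t\le\frac{2J}M,\qquad\text{and so}\qquad\sum_{t<J}\mathbb E\mathcal V_t\le\frac{2J}{\sqrt M}. \tag{5}$$

*Descent.* Let $E_t=\mathbb EF(X_t)$. On one line, the changes in the mean of $F$ under the three moves add up to
$$\frac12\sum_{k<M}(\rho_k-\rho_{k+1})(F_{k+1}-F_k)-\frac1M\sum_{k\ge2}\rho_k(k-1)(F_k-F_{k-1}).$$
Apply Lemma 3, sum over lines, and average over moves, rankings and coordinates. By (i),
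$$E_{t+1}\le\Big(1-\frac1{6nM}\Big)E_t+\eta_t,\qquad \eta_t=9\Delta\,\mathbb E\mathcal V_t+\frac{4\Delta}M. \tag{6}$$
By (5), $\sum_{t<J}\eta_t\le22\Delta J/\sqrt M$.

Since $E_0\le nVR\le nM\Delta$, iterating (6) gives $E_S\le n\sqrt M\Delta+22\Delta S/\sqrt M$. Summing (6) over $S\le t<2S$ then gives
$$\mathbb EF(\hat x)\le\frac{6nM}S\Big(n\sqrt M\Delta+\frac{66\Delta S}{\sqrt M}\Big)\le400\,n\sqrt M\Delta .$$
The theorem follows from $M<2VR/\Delta$. ∎

### 5.3 Bisection in the plane

In two dimensions the walk can be avoided. We find a column in which two nearby rows have nearly equal values, and compare the ranks of that column in the two rows.

**Theorem 5.** *Let $n=2$. Suppose that on a square of side $R$ containing $x^*$, all subgradients satisfy*
$$\|g(x)\|_\infty\le\Gamma\sqrt{1+f(x)/\epsilon}, \tag{7}$$
*and that $N=\Gamma R/\epsilon\ge1$. Then $O(\log^3(2N))$ coordinate queries at resolution $\epsilon/(2N)$ find a point with $f\le30\epsilon$.*

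*Proof.* Use horizontal rows with spacing $w=R/\lceil N\rceil$, including the top and bottom edges. The oracle has resolution $\Delta=\epsilon w/R\ge\epsilon/(2N)$. By (7), a vertical move of length at most $w$ changes $\sqrt{\epsilon+f}$ by at most $\sqrt\epsilon/2$. It therefore raises a value $t$ to at most
$$t+\sqrt{\epsilon(\epsilon+t)}+\epsilon/4\ \le\ \tfrac98t+3\epsilon. \tag{8}$$

Divide the rows into cells of length $h$, so small that $f$ changes by at most $\Delta$ over a distance $h$. By (7), slopes on the square are at most $\Gamma(1+N)$, so $O(N^3)$ cells suffice. We rank their midpoints. The point of rank one has value within $3\Delta$ of its row's minimum.

We now define an arrow between two adjacent rows. Let $f_0,f_1$ be the restrictions of $f$ to the lower and upper row, and let $p_0,p_1$ be their columns of rank one.

- Compare the rows in column $p_0$. If the upper one is reported better, point up.
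- Otherwise compare them in column $p_1$. If the lower one is reported better, point down.
- Otherwise bisect between these columns for a change of answer. This gives a column $a$ between $p_0$ and $p_1$ with $|f_0(a)-f_1(a)|\le3\Delta$. Find its ranks $k_0,k_1$ in the two rows, and point up exactly when $k_1\ge k_0$.

*Claim: if the arrow points up and $x^*$ is on or below the lower row, then $\min f_0\le21\epsilon$.* The corresponding claim for downward arrows is symmetric.

For some $\theta\in[w/R,1]$, the map $x\mapsto(1-\theta)x+\theta x^*$ sends the upper row into the lower row. By convexity it multiplies values by at most $1-\theta$. Also $\Delta\le\theta\epsilon$. If the first rule applied, then $\min f_0\le(1-\theta)(\min f_0+4\Delta)$, so $\min f_0\le4\epsilon$.

Suppose the third rule applied. After a reflection, $p_0\le a\le p_1$. Put $\nu=f_0(a)$, $\ell=(k_0-1)h$ and $b=a-h/2$. The lower row's window of size $k_0$ extends left from $a$, and the upper row's window of size $k_1\ge k_0$ extends right from $a$. By (3),
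$$\{f_0<\nu-3\Delta\}\subset[b-\ell,b),\qquad f_0(b)\ge\nu-\Delta,\qquad f_1\le\nu+6\Delta\ \text{ on }[b,b+\ell].$$

We may assume $\nu>9\epsilon$. The image of the upper segment $[b,b+\ell]$ has length $(1-\theta)\ell$, and on it
$$f_0\le\nu-\theta(\nu-6\epsilon)<\nu-3\Delta .$$
The image therefore lies in $[b-\ell,b)$, and its right end $q$ satisfies $0<b-q\le\theta\ell$. Convexity gives
$$f_0(b+\ell)\ge f_0(b)+\frac{f_0(b)-f_0(q)}\theta\ge2\nu-8\epsilon .$$
On the other hand, (8) gives $f_0(b+\ell)\le\frac98\nu+10\epsilon$. Hence $\nu\le21\epsilon$, which proves the claim.

Bisect on the arrows to find a row toward which both adjacent arrows point. Either $x^*$ is within vertical distance $w$ of this row, or the claim shows that a neighboring row has minimum at most $21\epsilon$. By (8), the chosen row has minimum at most $27\epsilon$. Output its point of rank one. ∎

With unrestricted pairs, one could instead compare approximate row minimizers directly. This gives an oracle of resolution $4\Delta$ for the convex function of row minima, and Lemma 2 on a fine grid then yields error $O(\Delta)$ with $\widetilde O(1)$ queries. With the majority votes below, unrestricted comparisons achieve error $\widetilde O(T^{-1/(2p)})$ in the plane for all four classes. The slower rates in Theorem 1 are therefore caused by the restriction to one coordinate.

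### 5.4 Restarts and noisy answers

*Proof of Theorem 3(b).* A *stage* receives a cube of side $R$ containing $x^*$ and a target error $\epsilon$. Condition (7) holds with $\Gamma=G$ for Lipschitz functions. For smooth functions it holds with $\Gamma=\sqrt{2L\epsilon}$, because $\|\nabla f\|^2\le2Lf$. In the plane, Theorem 5 with target $\epsilon/30$ performs the stage.

In general dimension we use Theorem 4. Its hypotheses were checked above for Lipschitz functions. For smooth functions, take
$$F=2\sqrt\epsilon\,\big(\sqrt{\epsilon+f}-\sqrt\epsilon\big),\qquad g=\nabla F=\sqrt{\epsilon/(\epsilon+f)}\;\nabla f .$$
Convexity gives $\langle g,x-x^*\rangle\ge f\sqrt{\epsilon/(\epsilon+f)}\ge F/2$. Along the $i$th axis, $|g_i|\le\Gamma$, and almost everywhere
$$g_i'\ge-\tfrac\Gamma2\,\big|(\ln(\epsilon+f))'\big| .$$
Since $f$ is convex and at most $Ln$ on $\mathcal B$, the negative variation of $g_i$ is at most $\Gamma\ln(1+Ln/\epsilon)$. Thus (ii) holds with $V=\Gamma(1+\ln(1+Ln/\epsilon))$.

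In both cases, $f>\epsilon$ implies $F>0.8\epsilon$. By Markov's inequality, the stage fails with probability at most $\delta$ when run with
$$\Delta=\frac1{VR}\Big(\frac{\delta\epsilon}{750n}\Big)^2 .$$
It makes $\widetilde O(n^3(\Gamma R/\epsilon)^2/\delta^2)$ queries, and any oracle of finer resolution serves equally well.

Without strong convexity, run one stage with $R=1$ and $\delta=1/20$. Here $\Gamma R/\epsilon=\Theta(A(\epsilon))$.

With strong convexity, stage $j\ge0$ has $R_j=2^{-j}$ and target $\epsilon_j=\tau R_j^2/32$. Success locates $x^*$ within distance $R_j/4$, and hence in a subcube of side $R_j/2$. Stop after the first stage with $\epsilon_j\le\epsilon$. There are logarithmically many stages, and in each of them $\epsilon_j\ge\epsilon/4$ and $\Gamma R_j/\epsilon_j=\Theta(A(\epsilon_j))=O(A(\epsilon))$. Dividing the failure probability $1/20$ among them proves the result. ∎

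*Proof of Theorem 2.* The lower bound is Theorem 1. For the upper bounds, take a procedure from Theorem 3(b) that makes at most $Q$ queries at resolution $\Delta$. Replace each query by the majority of $O(\mu^{-2}\Delta^{-2p}\log(20Q))$ answers from (1).

For small $\epsilon$ we have $\mu\Delta^p\le\delta_0$. By Hoeffding's inequality, a majority is then wrong on a gap larger than $\Delta$ with probability at most $1/(20Q)$. Correcting these mistakes defines a valid oracle of resolution $\Delta$ with independent answers. The actual and corrected runs can be coupled to agree with probability at least $19/20$, so the total failure probability is at most $0.1$. ∎

## 6 Conclusion

Among procedures that change one coordinate per comparison, the algorithm of [1] has the optimal dependence on the dimension and the number of queries, and its rate requires both smoothness and strong convexity. Neither assumption is needed for convergence. The rank walk minimizes every Lipschitz convex function at the coarsest possible resolution, up to a constant factor.

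Two gaps remain. For fixed $n\ge3$, our query bounds differ by the factor $A(\epsilon)^2$, the length of the walk, and we do not know whether the planar shortcut has an analogue there. In addition, the dependence of the necessary resolution on $n$ is exact for Lipschitz functions, but is determined only up to a factor of at most $\widetilde O(n)$ in the other three classes.
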